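\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\AR}{\widetilde{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\degen}{\trianglerighteq}

\title{A Short Proof of the Matrix Multiplication Bounds\\ $\alpha\ge 1/2$ and $\omega\le 9/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof that, over every field and for all real $a,b,c>0$, the rectangular matrix multiplication exponents satisfy
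\[
\omega(ca,\,ab,\,bc)\le (a+b+c)^2/4 .
\]
This gives $\omega\le 9/4$ and $\alpha\ge 1/2$. It implies every exponent bound of [Vassilevska Williams, Xu, Xu, Zhou, SODA 2024], including $\omega\le 2.371552$ and $\alpha\ge 0.321334$.

The inequality is known from 2026 work of OpenAI, of Uzna\'nski, and of Amanov, van den Berg and Zuiddam; our contribution is the proof. We keep OpenAI's lemma on tensors that share variables, and replace the remaining argument by one division with remainder and one telescoping product. The proof needs neither Strassen's spectral theorem nor any computer calculation.
\end{abstract}

\section{Introduction}

The cost of multiplying matrices over a field $\F$ is described by the exponents $\omega(a,b,c)$. Here $\omega(a,b,c)$ is the infimum of all $\tau$ such that $O(n^\tau)$ arithmetic operations suffice to multiply an $\lceil n^a\rceil\times\lceil n^b\rceil$ matrix by an $\lceil n^b\rceil\times\lceil n^c\rceil$ matrix. Three numbers have received particular attention. The first is $\omega=\omega(1,1,1)$, which Strassen \cite{Str69} showed to be below $3$. The second is the dual exponent $\alpha=\sup\{\kappa:\omega(1,\kappa,1)=2\}$ \cite{Cop82}. The third is the solution $\mu$ of $\omega(1,\mu,1)=1+2\mu$, which governs Zwick's shortest-paths algorithm \cite{Zwi02}.

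Continuing the development of the laser method \cite{Str87,CW90,DWZ23}, Vassilevska Williams, Xu, Xu and Zhou \cite{VXXZ24} proved that over every field
\begin{equation}\label{eq:old}
\omega\le 2.371552,\qquad \alpha\ge 0.321334,\qquad \mu\le 0.527661,
\end{equation}
along with the bounds on $\omega(1,\kappa,1)$ reproduced in Table~\ref{tab}. Their proof uses several levels of hashing, a procedure for repairing damaged tensors, and parameters found by numerical optimization.

In 2026, OpenAI \cite{Ope26} proved $\omega\le 9/4$ over $\mathbb{C}$ by a much shorter argument based on polynomial multiplication. Uzna\'nski \cite{Uzn26} extended it to rectangular matrices in characteristic zero, and Amanov, van den Berg and Zuiddam \cite{ABZ26} obtained the same bounds over every field. To our knowledge, this is the simplest existing route to the full result of \cite{VXXZ24}. It passes through Strassen's spectral theorem, and its rectangular case needs considerably more analysis than its square case. We give a direct proof that treats all shapes at once.

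\subsection{Our Results}

We give a new proof of the following theorem of \cite{Ope26,Uzn26,ABZ26}.

\begin{theorem}\label{thm:main}
Over every field, for all real $w_1,w_2,w_3>0$,
\begin{equation}\label{eq:main}
\omega(w_3w_1,\,w_1w_2,\,w_2w_3)\le \frac{(w_1+w_2+w_3)^2}{4}.
\end{equation}
Consequently, $\omega(1,\kappa,1)=2$ for $0\le\kappa\le \frac12$, and $\omega(1,\kappa,1)\le 1+\kappa+\frac1{4\kappa}$ for $\kappa\ge\frac12$. In particular, $\omega\le\frac94$, $\alpha\ge\frac12$ and $\mu=\frac12$.
\end{theorem}

Theorem~\ref{thm:main} implies \eqref{eq:old} and every bound in Table~\ref{tab}. It reaches them without the Coppersmith--Winograd tensor, so the intermediate statements of \cite{VXXZ24} about that tensor are neither used nor reproved. Apart from the textbook description of the exponents by asymptotic rank, everything we need is proved below.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
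\hline
$\kappa$ & Theorem~\ref{thm:main} & \cite{VXXZ24}\\
\hline
0.321334 & 2 & 2\\
0.33 & 2 & 2.000100\\
0.34 & 2 & 2.000600\\
0.35 & 2 & 2.001363\\
0.40 & 2 & 2.009541\\
0.45 & 2 & 2.023788\\
0.50 & 2 & 2.042994\\
0.527661 & 2.001451 & 2.055322\\
0.55 & 2.004546 & 2.066134\\
0.60 & 2.016667 & 2.092631\\
0.65 & 2.034616 & 2.121734\\
0.70 & 2.057143 & 2.153048\\
\hline
\end{tabular}\quad
\begin{tabular}{|c|c|c|}
\hline
$\kappa$ & Theorem~\ref{thm:main} & \cite{VXXZ24}\\
\hline
0.75 & 2.083334 & 2.186210\\
0.80 & 2.112500 & 2.220929\\
0.85 & 2.144118 & 2.256984\\
0.90 & 2.177778 & 2.294209\\
0.95 & 2.213158 & 2.332440\\
1.00 & 2.250000 & 2.371552\\
1.10 & 2.327273 & 2.452056\\
1.20 & 2.408334 & 2.535063\\
1.50 & 2.666667 & 2.794941\\
2.00 & 3.125000 & 3.250385\\
2.50 & 3.600000 & 3.720468\\
3.00 & 4.083334 & 4.198809\\
\hline
\end{tabular}
\caption{Upper bounds on $\omega(1,\kappa,1)$ at every value of $\kappa$ tabulated in \cite{VXXZ24}.}\label{tab}
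\end{table}

\section{Technical Overview}

\subsection{Overview of Previous Work}

\paragraph{The square bound.}
The key idea of \cite{Ope26} is that a sum of tensors whose summands overlap in only one of the three sets of variables can be separated at small cost. Following Li \cite{Li26}, we call the resulting statement the \emph{untwisting lemma}. OpenAI applies it to two degenerations of polynomial multiplication. These give a concavity inequality and a tripling inequality for every spectral point, that is, every normalized function on tensors that is additive, multiplicative and monotone. A growth estimate combines the two inequalities, and Strassen's spectral theorem \cite{Str88} turns the outcome into a bound on $\omega$.

The square bound has since been extended to all characteristics \cite{Lu26,ABZ26,Li26}. It also has proofs that avoid the spectral theorem. Pass \cite{Pas26} gives a constructive one by composing polynomial packings, while Li \cite{Li26} and Do\u{g}an, Lysikov, Sakabe and Walter \cite{DLSW26} use the value of a tensor in place of spectral points.

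\paragraph{The rectangular bounds.}
For rectangular matrices one cannot symmetrize over the orientations of polynomial multiplication, and the inequalities for different orientations are coupled. Uzna\'nski \cite{Uzn26} adds a third degeneration in order to take a scaling limit, and compares the slopes and six offsets of the limiting functions. This gives a trigonometric constraint on spectral points, to which he applies Wolstenholme's inequality. The proof in \cite{ABZ26} derives quadratic constraints on spectral points from concavity and tripling. Both proofs conclude by the spectral theorem.

\subsection{Our Simplifications}

We take two things from \cite{Ope26}: the choice of polynomial multiplication as the starting tensor, and the untwisting lemma. The remaining steps are as follows.

\paragraph{One degeneration.}
Lemma~\ref{lem:division} turns $m$ polynomial products with a common factor into $m+1$ products that are one coefficient shorter, together with one transposed product. It replaces both concavity and tripling. Its proof has features of both: the division is akin to the Clebsch--Gordan splitting behind concavity, and the transposed product is cut from a band matrix as in tripling. The advantage is that the lemma gives the gain from a single coefficient directly, so no limiting slopes have to be studied.

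\paragraph{Pairing the orientations.}
The transposed product is what couples different orientations. We multiply the degeneration by its own transpose, so that each side produces the orientation that the other loses. The result is an exchange inequality between plain tensor products (Proposition~\ref{prop:exchange}). Such inequalities can be multiplied together, which makes spectral points and values unnecessary.

\paragraph{Telescoping over walks.}
We multiply the exchange inequalities over all walks in $\mathbb{Z}^3$ whose steps $e_1,e_2,e_3$ have multiplicities $w_1,w_2,w_3$. The two partners in each exchange then occur equally often, and the product telescopes to \eqref{eq:main}. The shape of the matrices enters only through these multiplicities.

\section{Preliminaries}

Throughout, $\F$ is an arbitrary field. The material in this section is classical; see \cite[Chapter 15]{BCS97}.

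\subsection{Tensors and Tensor Operations}

A \emph{tensor} is a trilinear form over $\F$ in $X$-, $Y$- and $Z$-variables. We call these three sets \emph{legs} $1$, $2$ and $3$. We write $S\le T$, and call $S$ a \emph{restriction} of $T$, if $S$ arises from $T$ by a linear substitution in each leg. If the substitutions are invertible, the tensors are \emph{isomorphic}, written $S\equiv T$.

All products and powers of tensors are Kronecker products: $ST=S\otimes T$ and $T^N=T^{\otimes N}$. Put $\ang r=\sum_{i=1}^r x_iy_iz_i$, so that $\ang rT$ is the sum of $r$ copies of $T$ on disjoint variables.

A tensor is a \emph{semidirect sum} (the term is from \cite{Li26}) of \emph{blocks} $T_1,\dots,T_K$ if it equals $\sum_h T_h$ and no two blocks share a $Y$- or $Z$-variable. The blocks may share $X$-variables. Deleting blocks is a restriction. A product of semidirect sums is a semidirect sum, whose blocks are the products of one block from each factor.

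\subsection{Rank and Degenerations}

The \emph{rank} $R(T)$ is the least $r$ with $T\le\ang r$. The \emph{asymptotic rank} is $\AR(T)=\lim_{N\to\infty}R(T^N)^{1/N}$. It satisfies $\AR(ST)\le\AR(S)\AR(T)$ and $\AR(T^N)=\AR(T)^N$.

We say that $T$ \emph{degenerates} to $S$, written $T\degen S$, if linear substitutions in the three legs with coefficients in $\F[\lambda,\lambda^{-1}]$ turn $T$ into $S+O(\lambda)$. Here $O(\lambda)$ stands for terms with positive powers of $\lambda$.

\begin{fact}[\cite{Bin80}]\label{fact:degen}
If $T\degen S$, then $\AR(S)\le\AR(T)$.
\end{fact}

\begin{proof}
Suppose that all exponents of $\lambda$ in the substitutions lie in $[-d,d]$. The $N$-th tensor powers of the substitutions turn $T^N$ into $S^N+O(\lambda)$. Taking the coefficient of $\lambda^0$ writes $S^N$ as a sum of at most $(2dN+1)^2$ restrictions of $T^N$. Now take ranks and $N$-th roots.
\end{proof}

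\begin{fact}[cf.\ \cite{Sch81}]\label{fact:copies}
$K\cdot\AR(T)\le\AR(\ang KT)$ for every positive integer $K$.
\end{fact}

\begin{proof}
Assume $T\neq0$. Then $r=R(\ang KT)\ge K$, so $q=\lceil r/K\rceil\le 2r/K$. Using the restriction $\ang KT\le\ang K\ang q$ repeatedly gives $T^N\le \ang KT^N\le\ang{Kq^N}$. Thus $\AR(T)\le q$, and so $K\AR(T)\le 2R(\ang KT)$. Apply this to $K^N$ and $T^N$, and take $N$-th roots.
\end{proof}

\subsection{Matrix Multiplication Tensors}

Let $\ang{a,b,c}=\sum_{i=1}^a\sum_{j=1}^b\sum_{k=1}^c x_{ij}y_{jk}z_{ki}$. Products of these tensors multiply the three parameters coordinatewise. For positive integers $m,a,b,c$, the standard correspondence between rank and arithmetic complexity \cite{Str69,LR83} states that
\begin{equation}\label{eq:omega}
\AR\bigl(\ang{m^a,m^b,m^c}\bigr)=m^{\omega(a,b,c)} .
\end{equation}
This is also the formal definition of the exponents in \cite{VXXZ24}. The function $\omega(a,b,c)$ is nondecreasing in each argument, and $\omega(ta,tb,tc)=t\,\omega(a,b,c)$ for $t>0$. We abbreviate
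\[
E_1(m)=\ang{1,1,m},\qquad E_2(m)=\ang{m,1,1},\qquad E_3(m)=\ang{1,m,1}.
\]
Thus $E_i(m)$ is a single variable on leg $i$ times an inner product of length $m$ between the other two legs.

\subsection{Polynomial Multiplication Tensors}

The tensor $P(a,b)=\sum_{g=0}^{a-1}\sum_{h=0}^{b-1}x_gy_hz_{g+h}$ multiplies a polynomial with $a$ coefficients by one with $b$ coefficients.

\begin{fact}\label{fact:poly}
$\AR(P(a,b))\le a+b-1$.
\end{fact}

\begin{proof}
Evaluation and interpolation at the distinct points $\lambda,\lambda^2,\dots,\lambda^{a+b-1}$ show that $P(a,b)\le\ang{a+b-1}$ over the field $\F(\lambda)$. Denominators occur only in the interpolation, on leg $3$. Choose a common denominator $\lambda^dp(\lambda)$ with $p(0)=1$, and multiply that leg by $p(\lambda)$. Since $p(\lambda)P(a,b)=P(a,b)+O(\lambda)$, we get $\ang{a+b-1}\degen P(a,b)$, and Fact~\ref{fact:degen} applies.
\end{proof}

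For a triple $v=(v_1,v_2,v_3)$ of positive integers, let $P_k(v)$ be the polynomial product that has its output on leg $k$ and an input with $v_i$ coefficients on each leg $i\ne k$. With indices starting at $0$,
\[
P_1(v)=\sum_{g<v_2,\,h<v_3}x_{g+h}y_gz_h,\qquad
P_2(v)=\sum_{g<v_1,\,h<v_3}x_gy_{g+h}z_h,\qquad
P_3(v)=P(v_1,v_2).
\]
Let $e_1,e_2,e_3$ be the unit vectors. Note that $P_k(v+e_k)=P_k(v)$, and that $\AR(P_k(v))\le v_1+v_2+v_3$ by Fact~\ref{fact:poly}.

\section{Proof Outline}

We compare tensors by their cost in the presence of an arbitrary further factor.

\begin{definition}
Write $T\succeq S$ if $\AR(TU)\ge\AR(SU)$ for every tensor $U$.
\end{definition}

This relation is transitive and is preserved by permuting the legs. By Fact~\ref{fact:degen}, it holds whenever $T\degen S$. Relations can also be multiplied: if $T\succeq S$ and $T'\succeq S'$, then $TT'\succeq ST'\succeq SS'$.

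The proof is organized around one inequality, which trades a coefficient in each of two polynomial products for longer inner products.

\begin{prop}[Exchange inequality]\label{prop:exchange}
Let $v$ be a triple of positive integers with sum $n$, and let $\{i,j,k\}=\{1,2,3\}$. Then
\[
E_i(n-1)^2\,P_k(v+e_j)\,P_j(v+e_k)\ \succeq\ E_i(n+1)^2\,P_k(v)\,P_j(v).
\]
\end{prop}

The \emph{global stage} (Section~\ref{sec:global}) multiplies instances of this inequality to obtain \eqref{eq:main}. The \emph{local stage} (Section~\ref{sec:local}) proves the inequality. It uses the following lemma, which we prove in Section~\ref{sec:untwist} from the three facts above.

\begin{lemma}[Untwisting \cite{Ope26,Li26}]\label{lem:untwist}
If $T$ is a semidirect sum of $K$ blocks, each isomorphic to $S$, then $\AR(E_1(K)\,S)\le 2\AR(T)$.
\end{lemma}

The isomorphisms here may act on the shared $X$-variables differently for different blocks.

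\section{Global Stage}\label{sec:global}

In this section we deduce \eqref{eq:main} from Proposition~\ref{prop:exchange}. Suppose first that $w_1,w_2,w_3$ are positive integers. Put $\sigma=w_1+w_2+w_3$ and $\Omega=\omega(w_3w_1,w_1w_2,w_2w_3)$, and define
\[
M(m)=E_1(m)^{w_2w_3}E_2(m)^{w_3w_1}E_3(m)^{w_1w_2},\qquad
W(v)=P_1(v)^{w_1}P_2(v)^{w_2}P_3(v)^{w_3}.
\]
Then $M(m)M(m')\equiv M(mm')$, and $\AR(M(m))=m^\Omega$ by \eqref{eq:omega}.

\paragraph{One step.}
For every triple $v$ of positive integers with sum $n$, we have
\begin{equation}\label{eq:step}
M(n-1)^2\prod_{j=1}^3W(v+e_j)^{w_j}\ \succeq\ M(n+1)^2\,W(v)^\sigma .
\end{equation}
Indeed, the polynomial factors on the left are $\prod_{j,k}P_k(v+e_j)^{w_jw_k}$, and those on the right are $\prod_{j,k}P_k(v)^{w_jw_k}$. The factors with $j=k$ agree. What remains is the product, over the three pairs $j<k$, of the $(w_jw_k)$-th power of Proposition~\ref{prop:exchange}.

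\paragraph{Telescoping.}
Let $\V_3=\{(1,1,1)\}$. Obtain the multiset $\V_{n+1}$ from $\V_n$ by replacing each element $v$ with $w_j$ copies of $v+e_j$ for each $j=1,2,3$. Every element of $\V_n$ has sum $n$, and $|\V_{n+1}|=\sigma|\V_n|$. We claim that for all $n\ge3$,
\begin{equation}\label{eq:telescope}
G_n:=\prod_{v\in\V_n}\Bigl(M\bigl((n-2)!\bigr)^2\,W(v)^\sigma\Bigr)\ \succeq\ M(n!/6)^{2|\V_n|}.
\end{equation}
For $n=3$ both sides are $\ang1$. The induction step follows from \eqref{eq:step}, which gives
\[
G_{n+1}\equiv\prod_{v\in\V_n}\Bigl(M\bigl((n-2)!\bigr)^2\,M(n-1)^2\prod_{j=1}^3W(v+e_j)^{w_j}\Bigr)^{\sigma}
\ \succeq\ M(n+1)^{2|\V_{n+1}|}\,G_n^{\,\sigma}.
\]

\paragraph{Comparing costs.}
For $v\in\V_n$ we have $\AR(W(v))\le n^\sigma$. Taking asymptotic ranks in \eqref{eq:telescope}, and then $|\V_n|$-th roots, yields $(n!/6)^{2\Omega}\le((n-2)!)^{2\Omega}\,n^{\sigma^2}$. That is,
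\[
\Bigl(\frac{n(n-1)}6\Bigr)^{2\Omega}\le n^{\sigma^2}.
\]
Letting $n\to\infty$ gives $4\Omega\le\sigma^2$, which is \eqref{eq:main} for integers.

For real $w_i>0$, apply the integer case to $\lceil Nw_i\rceil$. Monotonicity and homogeneity give $4N^2\Omega\le(N\sigma+3)^2$, and we let $N\to\infty$. \qed

\section{Local Stage}\label{sec:local}

In this section we prove Proposition~\ref{prop:exchange}. After permuting the legs, we may assume that $(i,j,k)=(1,2,3)$. Write
\[
v=(a,b,c),\qquad n=a+b+c,\qquad L=P_3(v),\qquad L'=P_2(v).
\]

\subsection{Division with Remainder}

View a tensor as a matrix of linear forms in the $X$-variables, with columns indexed by the $Y$-variables and rows by the $Z$-variables. Semidirect sums are then block diagonal matrices. A block upper triangular matrix degenerates to its block diagonal part: multiply the $h$-th group of columns by $\lambda^h$ and the $h$-th group of rows by $\lambda^{-h}$.

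\begin{lemma}\label{lem:division}
The tensor $E_1(n-1)\,P(a,b+1)$ degenerates to a semidirect sum of $n$ copies of $L$ and one copy of $L'$.
\end{lemma}

\begin{proof}
It suffices to find bases in which the matrix is block upper triangular with these diagonal blocks. Let $m=n-1$, $A=\F[s]/(s^m)$ and $f(t)=\sum_{g<a}x_gt^g$. Write $A[t]_{<d}$ for the polynomials over $A$ of degree less than $d$. Since $A$ has dimension $m$ over $\F$, the tensor $E_1(m)P(a,d)$ is the matrix of multiplication by $f(t)$ from $A[t]_{<d}$ to $A[t]_{<a+d-1}$.

Every element of $A[t]_{<d+1}$ is uniquely $(t-s)q+r$ with $q\in A[t]_{<d}$ and $r\in A$. Use these coordinates on both the source $A[t]_{<b+1}$ and the target $A[t]_{<a+b}$. Multiplication by $f(t)$ becomes
\[
(q,\ r)\ \longmapsto\ \Bigl(f(t)\,q+\frac{f(t)-f(s)}{t-s}\,r,\ \ f(s)\,r\Bigr),
\]
where the fraction is a polynomial in $t$ and $s$. This map is block upper triangular. Its first diagonal block, $q\mapsto f(t)q$, is $E_1(m)P(a,b)$, a semidirect sum of $m$ copies of $L$.

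The second diagonal block is $r\mapsto f(s)r$. In the basis $1,s,\dots,s^{m-1}$, its entry in row $p$ and column $u$ is $x_{p-u}$, where $x_g=0$ unless $0\le g<a$. For example, when $a=b=c=2$ it is
\[
\left(\begin{array}{cc|ccc}
x_0&0&0&0&0\\
x_1&x_0&0&0&0\\
0&x_1&x_0&0&0\\
\hline
0&0&x_1&x_0&0\\
0&0&0&x_1&x_0
\end{array}\right).
\]
In general, cut this matrix after the first $b$ columns and the first $a+b-1$ rows. The lower left block is zero, and the upper left block is one more copy of $L$. The lower right block has $c$ rows and $a+c-1$ columns. Number them backwards, by $p'=m-1-p$ and $u'=m-1-u$. Its entries are then $x_{u'-p'}$, so it is $L'$.
\end{proof}

\subsection{Pairing the Two Orientations}

\begin{proof}[Proof of Proposition~\ref{prop:exchange}]
Apply Lemma~\ref{lem:division} once as stated, and once with legs $2,3$ and the numbers $b,c$ interchanged. We obtain
\[
E_1(n-1)\,P_3(v+e_2)\degen D,\qquad E_1(n-1)\,P_2(v+e_3)\degen D'.
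\]
Here $D$ is a semidirect sum of $n$ copies of $L$ and one of $L'$, while $D'$ is a semidirect sum of $n$ copies of $L'$ and one of $L$. It remains to show that $DD'\succeq E_1(n+1)^2LL'$.

Fix a tensor $U$ and a positive integer $N$. Choose $\ell\in\{0,\dots,N\}$ to maximize $K=\binom N\ell n^{N-\ell}$. By the binomial theorem, $(n+1)^N\le(N+1)K$.

The power $D^N$ contains $K$ blocks isomorphic to $L^{N-\ell}(L')^{\ell}$, and $(D')^N$ contains $K$ blocks isomorphic to $L^{\ell}(L')^{N-\ell}$. Hence $(DD'U)^N$ contains $K^2$ blocks isomorphic to $(LL'U)^N$. Deleting the other blocks and applying Lemma~\ref{lem:untwist} gives
\[
\AR\bigl(E_1(K^2)\,(LL'U)^N\bigr)\le 2\,\AR(DD'U)^N .
\]
By the choice of $K$, we have $E_1(n+1)^{2N}\le E_1\bigl((N+1)^2K^2\bigr)\le\ang{(N+1)^2}\,E_1(K^2)$. Therefore
\[
\AR\bigl(E_1(n+1)^2LL'U\bigr)^N\le 2(N+1)^2\,\AR(DD'U)^N .
\]
Take $N$-th roots and let $N\to\infty$.
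\end{proof}

\section{Untwisting}\label{sec:untwist}

The construction in this section is due to OpenAI \cite[Proposition 3.1]{Ope26}. We follow \cite{ABZ26,Li26} in using polynomial multiplication as the auxiliary factor, which works over every field.

\begin{proof}[Proof of Lemma~\ref{lem:untwist}]
Let $T_0,\dots,T_{K-1}$ be the blocks of $T$. Then
\[
P(K,K)\,T=\sum_{0\le g,u,h<K}T_h\bigl(X_g,\,Y_{u,h},\,Z_{g+u,h}\bigr),
\]
where the $X_g$ are disjoint copies of the $X$-variables of $T$, and the $Y_{u,h}$ and $Z_{p,h}$ are disjoint copies of the $Y$- and $Z$-variables of $T_h$. Multiply $X_g$ by $\lambda^{g^2}$, $Y_{u,h}$ by $\lambda^{h^2+2hu}$, and $Z_{p,h}$ by $\lambda^{-2hp}$. The summand indexed by $(g,u,h)$ acquires the exponent
\[
g^2+h^2+2hu-2h(g+u)=(g-h)^2 .
\]
Hence
\[
P(K,K)\,T\ \degen\ \sum_{h<K}\ \sum_{u<K}T_h\bigl(X_h,\,Y_{u,h},\,Z_{h+u,h}\bigr).
\]
The inner sum is $E_1(K)T_h\equiv E_1(K)S$. Different values of $h$ now use disjoint variables on all three legs, so the whole sum is isomorphic to $\ang KE_1(K)S$. Facts~\ref{fact:degen}, \ref{fact:copies} and~\ref{fact:poly} give $K\,\AR(E_1(K)S)\le(2K-1)\,\AR(T)$.
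\end{proof}

\section{Numerical Result}

Inequality \eqref{eq:main} is now proved, and it remains to read off the other assertions of Theorem~\ref{thm:main}. For $\kappa>0$, take $(w_1,w_2,w_3)=(\kappa,\kappa,1)$ and divide by $\kappa$. This gives
\[
\omega(1,\kappa,1)\le\frac{(2\kappa+1)^2}{4\kappa}=1+\kappa+\frac1{4\kappa}.
\]
At $\kappa=1$ the bound is $9/4$, and at $\kappa=1/2$ it is $2$. The function $\omega(1,\kappa,1)$ is nondecreasing, and it is at least $2$ because the product has $n^2$ entries. It therefore equals $2$ on $[0,1/2]$, so $\alpha\ge1/2$. It also follows that $\omega(1,\kappa,1)-(1+2\kappa)$ is positive for $\kappa<1/2$, zero at $\kappa=1/2$, and negative for $\kappa>1/2$. Thus $\mu=1/2$, which completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
Table~\ref{tab} lists these bounds, rounded up. Each is at most the corresponding bound of \cite{VXXZ24}.

\end{document}
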